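# The Midpoint method at the cost of Newton's method: maximal order for Urysohn integral equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the highest order of convergence that a deterministic method with unlimited memory can guarantee for Urysohn integral equations in $C[0,1]$, when evaluations of the operator and of its derivative alternate. The order is an explicit function of the smoothness of the kernel in the unknown, measured with integrable majorants. It is $2$ for a Lipschitz first derivative, $2.831\ldots$ for a Lipschitz second derivative, and $3$ for an analytic kernel. It is attained, from good enough starting points, by a Midpoint method in which one of the two derivatives is replaced by pointwise interpolation. Only evaluations are counted, and arithmetic is exact.

*AMS classification:* 65J15; 65R20; 45G10; 65Y20

*Keywords:* Midpoint method; Urysohn equations; Methods with memory; Maximal order; Recurrence relations

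## 1. Introduction

The Midpoint method for an equation $F(x)=0$ in a Banach space is

$$
y_n=x_n-F'(x_n)^{-1}F(x_n),\qquad z_n=\tfrac12(x_n+y_n),\qquad x_{n+1}=x_n-F'(z_n)^{-1}F(x_n). \tag{1}
$$

Chen and Argyros [4] obtained order three when $F''$ is bounded and Lipschitz. Ezquerro, Hernández and Salanova [5] obtained R-order at least two when only $F'$ is Lipschitz. In the second result, (1) has the smoothness hypothesis and the order of Newton's method, yet it evaluates one more derivative per step. This raises the question of what order a given amount of differentiability permits without that extra derivative.

We answer this question for the Urysohn equation

$$
F(x)(s)=x(s)-\int_0^1k(s,t,x(t))\,dt=0,\qquad x\in C[0,1]. \tag{2}
$$

Let $k(s,t,u)$ have Hölder smoothness $\sigma\ge2$ in $u$, with bounds that are integrable in $t$. We write $\sigma=\omega$ for analytic kernels and regard $\omega$ as larger than every real number. The classes are defined in Section 2. Put $\gamma_j=\min\{1,\max\{0,\sigma-j\}\}$, and define

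$$
p(\sigma)=\min\{\sigma,q\},\qquad\text{where } q\in(2,3]\text{ solves }\quad q=2+\sum_{j\ge1}(\gamma_j+\gamma_{j+1})q^{-j}. \tag{3}
$$

The root is unique because the right-hand side decreases in $q$. Some values are:

| $\sigma$ | $2$ (as in [5]) | $[2,1+\sqrt3]$ | $3$ (as in [4]) | $4$ | $\omega$ |
|---|---|---|---|---|---|
| $p(\sigma)$ | $2$ | $\sigma$ | $2.831\ldots$ | $2.947\ldots$ | $3$ |

Theorem 2.2 gives a Midpoint method that evaluates $F$ once and $F'$ once per step and has R-order at least $p(\sigma)$ from good enough starting points. Theorem 3.3 shows that no deterministic method alternating these two evaluations can guarantee more. Thus, for analytic kernels, one derivative can be removed from (1) without loss of order. For $\sigma\le1+\sqrt3$ we also show that no fixed number of extra derivatives per step raises the order. In particular, the order two of [5] is sharp.

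At this cost, the highest published order that we know of for operator equations is the order $1+\sqrt2$ of King [8] and Werner [11]. They reuse the previous midpoint derivative in the predictor, and our method extends that idea. Without memory, order two is the limit for general systems; see Castro Marín [3]. Woźniakowski [12] showed that, in several variables, memory does not in general raise the order of stationary one-point methods.

For one scalar equation, interpolation of old values of $f$ and $f'$ gives orders approaching three (Traub [10]), which is optimal when both are evaluated at the same point (Brent, Winograd and Wolfe [2]). That construction does not carry over to (2), because a value of $F$ reveals only integrals of the kernel. In Section 4 we prove that evaluating $F$ and $F'$ at the same point gives maximal order $(3+\sqrt5)/2<3$ for analytic kernels. We also treat there several values, or several derivatives, per step. Section 5 gives an example.

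Pointwise use of past iterates in integral equations appears in the quasi-Newton method of Kelley and Northrup [7]. Lower bounds by perturbations that a method cannot detect are classical [2, 9, 12]. The difficulty here is that the perturbations must keep the form (2).

We count only evaluations of $F$ and $F'$; linear algebra, storage and rounding errors are not considered. We write $B(x,r)$ for an open ball and $\overline{B(x,r)}$ for its closure.

## 2. A convergence theorem

Let $X=C[0,1]$ with the maximum norm. After an affine change of the unknown, we take $x_0=0$ and $\Omega=B(0,1)$.

For finite $\sigma\ge2$, write $\sigma=r+\alpha$ with $r$ an integer and $0<\alpha\le1$. For $f$ on $[-1,1]$, let $|f|_\sigma$ be the largest of the numbers $\sup|f^{(i)}|$, $0\le i\le r$, and the $\alpha$-Hölder constant of $f^{(r)}$. For $\sigma=\omega$, put $r=\infty$, require $f$ to extend holomorphically to $|u|<4$, and let $|f|_\omega$ be the supremum of $|f|$ on that disc.

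The class $\mathcal K_\sigma(L)$ consists of the real kernels $k(s,t,u)$, measurable in $t$ and with $k$ and $k_u$ continuous in $s$, such that

$$
|k(s,t,\cdot)|_\sigma\le M(t)\quad\text{for some }M\text{ with }\int_0^1M(t)\,dt\le L .
$$

We suppose that $\Gamma_0=F'(x_0)^{-1}$ exists and that

(c$_1$) $\|\Gamma_0\|\le\beta$,

(c$_2$) $\|\Gamma_0F(x_0)\|\le\eta$,

(c$_3$) $k\in\mathcal K_\sigma(L)$.

Here $F'(x)h=h-\int_0^1k_u(\cdot,t,x(t))h(t)\,dt$. Hence $F'$ is $L$-Lipschitz, and Taylor's formula under the integral sign gives

$$
\Big\|F(x)-F(y)-F'\Big(\frac{x+y}2\Big)(x-y)\Big\|\le L\|x-y\|^{\min\{\sigma,3\}}. \tag{4}
$$

The operator $F'(z)$ determines $k_u(\cdot,t,z(t))$ for almost every $t$, so old derivatives can be interpolated separately for each $t$. Put $z_{-1}=x_0$. Let $H_n(s,t,\cdot)$ be the Lagrange polynomial of $k_u(s,t,\cdot)$ at the last $r$ of the nodes $z_{-1}(t),\dots,z_n(t)$, or at all of them if there are fewer than $r$. Set

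$$
A_n(v)h=h-\int_0^1H_n(\cdot,t,v(t))h(t)\,dt .
$$

The method is defined, for $n\ge0$, by

$$
\begin{aligned}
y_n&=x_n-A_{n-1}(x_n)^{-1}F(x_n), & z_n&=\tfrac12(x_n+y_n)+\tau_n,\\
v_n&=x_n-\tfrac12F'(z_n)^{-1}F(x_n), & x_{n+1}&=x_n-A_n(v_n)^{-1}F(x_n).
\end{aligned}\tag{5}
$$

It stops if $F(x_n)=0$. Otherwise $\tau_n$ is a constant with $|\tau_n|\le\|y_n-x_n\|^2$, chosen so that $z_n(t)\ne z_i(t)$ for all $i<n$ and almost every $t$. This excludes only countably many values of $\tau_n$. A step solves three linear equations, and its only evaluations are $F(x_n)$ and $F'(z_n)$.

**Lemma 2.1.** *Let $v,z_{-1},\dots,z_n\in\Omega$ and $\|v-z_{n+1-j}\|\le\delta_j$ for $1\le j\le n+2$, where $\delta_1\le\delta_2\le\cdots$. Then $A_n(v)$ is a bounded operator on $X$, and*

$$
\|A_n(v)-F'(v)\|\le2L\prod_{j=1}^{n+2}\delta_j^{\gamma_j}.
$$

**Proof.** Fix $s$ and a point $t$ at which the nodes are distinct. Write $f=k_u(s,t,\cdot)$, $u=v(t)$ and $u_j=z_{n+1-j}(t)$.

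If $J=n+2<r$, the interpolation remainder is $f[u_1,\dots,u_J,u]\prod_{j\le J}(u-u_j)$. The divided difference has modulus at most $M(t)$. For $\sigma=\omega$ this follows from Cauchy's estimate $|f^{(J)}|/J!\le(J+1)3^{-J-1}M(t)$ on $[-1,1]$.

If $n+2\ge r$, the remainder is

$$
\big(f[u_1,\dots,u_{r-1},u]-f[u_1,\dots,u_r]\big)\prod_{j<r}(u-u_j).
$$

The two divided differences are values of $f^{(r-1)}/(r-1)!$ at points at most $2\delta_r$ apart. They therefore differ by at most $2M(t)\delta_r^\alpha$.

Integration in $t$ gives the estimate, and dominated convergence shows that $A_n(v)$ maps $X$ into $X$. □

Let $C$ denote constants depending only on $\beta$ and $L$, and let $\lambda>0$ be small in terms of them. Assume $0<2\eta<\lambda$. Then $L\beta\eta\le1/2$ and $\overline{B(0,2\eta)}\subset\Omega$, so the Kantorovich theorem [6] provides a zero $x^*$ with $\|x^*\|\le2\eta$. With $p=p(\sigma)$, put

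$$
\theta=\frac{2\eta}{\lambda},\quad E_n=\theta^{p^n}\ (n\ge0),\quad E_{-1}=\theta,\quad S=\sum_{j\ge1}\gamma_jp^{-j},\quad T=\sum_{j\ge1}\gamma_{j+1}p^{-j}.
$$

Since $2\le p\le q$, we have $S\le1$ and $2+S+T\ge p$. Since $\gamma_j$ is nonincreasing and $\sum_{j\ge1}p^{-j}\le1$, we also have

$$
\prod_{j=1}^{n+1}E_{n-j}^{\gamma_j}\le E_n^S,\qquad \prod_{j=1}^{n+1}E_{n-j}^{\gamma_{j+1}}\le E_n^T. \tag{6}
$$

Writing $m_n=\frac12(x_n+x^*)$, we shall prove the following relations for $n\ge0$:

[I$_n$] $\|x_n-x^*\|\le\lambda E_n$,

[II$_n$] $\|A_{n-1}(x_n)-F'(x_n)\|\le C\lambda E_n^S$,

[III$_n$] $\|z_n-m_n\|\le C\lambda^2E_n^{1+S}$ and $\|z_n-x^*\|\le\lambda E_n$,

[IV$_n$] $\|v_n-m_n\|\le C\lambda^2E_n^2$ and $\|v_n-x^*\|\le\lambda E_n$,

[V$_n$] $\|A_n(v_n)-F'(v_n)\|\le C\lambda^2E_n^{1+S+T}$.

**Theorem 2.2.** *There is $\lambda>0$, depending only on $\beta$ and $L$, with the following property. If* (c$_1$)–(c$_3$) *hold and $0<2\eta<\lambda$, then* (5) *is well defined and converges to a solution $x^*$ of* (2)*, with*

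$$
\|x_n-x^*\|\le\lambda\,(2\eta/\lambda)^{p(\sigma)^n}.
$$

**Proof.** Relation [I$_0$] holds, and $\|z_{-1}-x^*\|\le\lambda E_{-1}$. Assume [I$_n$] and $\|z_i-x^*\|\le\lambda E_i$ for $i<n$. Only these inequalities pass from one step to the next, so the constants $C$ do not accumulate.

The estimates below show, in turn, that each operator $A$ inverted in (5) is within $C\lambda$ of $F'(0)$. By the Banach lemma, $\|A^{-1}\|\le2\beta$, and so

$$
\|x_n-A^{-1}F(x_n)-x^*\|\le2\beta\,\|A(x_n-x^*)-F(x_n)\|. \tag{7}
$$

Lemma 2.1 with $\delta_j=2\lambda E_{n-j}$, together with (6) and $\gamma_1=1$, gives [II$_n$].

By (7) and $S\le1$, we get $\|y_n-x^*\|\le C\lambda^2E_n^{1+S}$, and therefore $|\tau_n|\le C\lambda^2E_n^2$. As $z_n-m_n=\frac12(y_n-x^*)+\tau_n$ and $\|m_n-x^*\|\le\lambda E_n/2$, relation [III$_n$] follows for small $\lambda$.

Next, $2(v_n-m_n)=x_n-F'(z_n)^{-1}F(x_n)-x^*$. Thus (7) and the Lipschitz continuity of $F'$ give [IV$_n$].

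It follows that $\|v_n-z_n\|\le C\lambda^2E_n^{1+S}$. Take this bound as $\delta_1$ in Lemma 2.1, with $\delta_{j+1}=2\lambda E_{n-j}$. By (6), we obtain [V$_n$].

Finally, use (7) with $A=A_n(v_n)$ and compare $A$ with $F'(m_n)$. By (4), [IV$_n$] and [V$_n$],

$$
\|x_{n+1}-x^*\|\le C\lambda^2\big(E_n^{\min\{\sigma,3\}}+E_n^3+E_n^{2+S+T}\big)\le\lambda E_n^p .
$$

This is [I$_{n+1}$]. □

The proof is unchanged if $[0,1]$ is replaced by a compact metric space with a finite measure. In particular, it covers Nyström discretizations of (2), and $\lambda$ still depends only on $\beta$ and $L$.

## 3. An optimality theorem

An *alternating method* is given $F'(z_{-1})$, where $z_{-1}=0$. At step $n\ge0$ it chooses an approximation $\xi_n\in X$ and a point $x_n\in\Omega$, and receives $F(x_n)$. It then chooses $z_n\in\Omega$ and receives $F'(z_n)$. Every choice is an arbitrary function of all earlier answers. A method that stops is continued by repeating its last choices. Method (5) is alternating, with $\xi_n=x_n$.

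We construct a difficult kernel while the method runs. Each request is answered from the current kernel, which is modified only in ways that preserve earlier answers.

Call $\varphi(t,u)$ a *test kernel* if it is measurable in $t$ and $\int_0^1|\varphi(t,\cdot)|_\sigma\,dt\le1$. Put $\Phi(x)=\int_0^1\varphi(t,x(t))\,dt$. On $\Omega$, this functional is bounded by $1$ and is $1$-Lipschitz. Call $\varphi$ *invisible* if, for all requests answered so far,

$$
\Phi(x_i)=0\qquad\text{and}\qquad\varphi_u(t,z_i(t))=0\ \text{ for almost every }t.
$$

Fix a large number $R$ and put $\kappa_n=R^{-n-2}$. We start from the constant kernel $1/R$, for which $F'(0)=I$ and the zero is $\rho=1/R$. At this moment $\varphi\equiv1$ is invisible.

Suppose that, during step $n$, the current operator $F$ has the zero $\rho$ and that $\varphi$ is invisible. For any $\rho'\in X$ with $\|\rho'-\rho\|\le\kappa_n|\Phi(\rho)|\ne0$, we may add to the kernel the term

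$$
\frac{F(\rho')(s)}{\Phi(\rho')}\,\varphi(t,u). \tag{8}
$$

This preserves all earlier answers, and the new operator vanishes at $\rho'$. We call it a *move* of the zero to $\rho'$.

As long as $\|F'\|\le2$, we have $\|F(\rho')\|\le2\kappa_n|\Phi(\rho)|$, while $|\Phi(\rho')|\ge|\Phi(\rho)|/2$. So (8) belongs to $\mathcal K_\sigma(4\kappa_n)$. We make a bounded number of moves per step. For large $R$, all the zeros therefore stay in $B(0,1/2)$, and all the kernels, including their limit, lie in $\mathcal K_\sigma(\min\{L,1/2\})$. (The limit is set to zero on the null set of $t$ where the majorants are not summable.)

The limit operator gives every answer that the method received. It vanishes at the limit $x^*$ of the successive zeros. It has no other zero in $\Omega$, because $I-F$ is a contraction.

Two lemmas supply the invisible kernels. On a compact interval $J\subset[0,1]$, the norm $\|\cdot\|_2$ and the distance refer to $L^2(J,dt/|J|)$.

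**Lemma 3.1.** *Let $G$ be continuous on $J\times[-1,1]$, with $|G(t,\cdot)|_\sigma\le\Lambda$ and $G_u(t,z_i(t))=0$ for every answered $z_i$. Suppose that $G(\cdot,\rho(\cdot))$ is at distance $D>0$ from the span of the functions $G(\cdot,x_i(\cdot))$ for the answered $x_i$. Then there is an invisible test kernel with $\Phi(\rho)=D/\Lambda$.*

**Proof.** Let $a$ be the component of $G(\cdot,\rho(\cdot))$ orthogonal to that span, normalized so that $\|a\|_2=1$. Take $\varphi=a(t)G(t,u)/(\Lambda|J|)$ for $t\in J$, and zero elsewhere. The Cauchy–Schwarz inequality shows that this is a test kernel. □

**Lemma 3.2.** *Let $V\subset C(J)$ be a finite-dimensional subspace and let $w(t)=\cos Nt$. For all sufficiently large $N$:*

(i) $\operatorname{dist}(w,V)\ge1/2$;

(ii) $\operatorname{dist}(w^2,V+\zeta V)\ge1/8$ *for every $\zeta\in C(J)$ with $|\zeta-w|\le1/100$ on $J$.*

**Proof.** We use the Riemann–Lebesgue lemma, which holds uniformly on bounded subsets of a finite-dimensional space. Since $\|w\|_2^2\to1/2$ and the projection of $w$ on $V$ tends to zero, (i) holds.

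For $f,h\in V$ we have

$$
\|f+wh\|_2^2=\|f\|_2^2+\tfrac12\|h\|_2^2+o(1)\big(\|f\|_2^2+\|h\|_2^2\big).
$$

Hence $\|f+wh\|_2\ge\frac23\max\{\|f\|_2,\|h\|_2\}$ for large $N$.

Suppose that $\|w^2-f-\zeta h\|_2<1/8$. Then $\|f+\zeta h\|_2\le9/8$, which forces $\|f\|_2,\|h\|_2\le2$. Take inner products with $\cos2Nt$. The term $w^2$ contributes $1/4+o(1)$, the term $f+wh$ contributes $o(1)$, and $(\zeta-w)h$ contributes at most $1/50$ in modulus. These estimates are uniform in $\zeta$, and they contradict the supposition for large $N$. □

The uniformity in (ii) is essential: the method will choose $\zeta$ after $N$ has been fixed.

**Theorem 3.3.** *Let $2\le\sigma<\infty$ or $\sigma=\omega$, and let $L>0$. For every deterministic alternating method there are a kernel $k\in\mathcal K_\sigma(L)$ and a constant $C$ such that $F'(0)=I$, equation* (2) *has exactly one solution $x^*$ in $\Omega$, and*

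$$
\|\xi_n-x^*\|\ge\exp\big(-C\,p(\sigma)^n\big)\qquad\text{for all }n\ge0 .
$$

*If $\sigma$ is finite and the method may evaluate any fixed number of derivatives per step, the same holds with $\sigma$ in place of $p(\sigma)$.*

For this equation one can take $\beta=1$ and $\eta=L$. When $L$ is small, it therefore satisfies the hypotheses of Theorem 2.2, and $p(\sigma)$ is exactly the maximal order.

**Proof.** We give one construction for the exponent $\sigma$ and another for the exponent $q$.

*The bound $\sigma$.* Let $\sigma$ be finite, and allow $m$ derivatives per step. At step $n$ we hold an invisible test kernel and a number $0<\varepsilon_n\le\kappa_n|\Phi(\rho)|$, starting with $\varepsilon_0=\kappa_0$.

Put $h=\varepsilon_n/(n+3)$. Once $\xi_n$ and $x_n$ are chosen, move the zero by a constant of modulus at most $\varepsilon_n$, so that $\rho(0)$ is at distance greater than $h$ from each of the $n+2$ numbers $\xi_n(0),x_0(0),\dots,x_n(0)$. Then answer all the requests of the step.

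At most $m(n+1)+1$ derivatives have now been evaluated. Hence some closed interval $[a,b]\subset[h/2,h]$, of length at least $ch/(n+1)$, contains none of the corresponding numbers $|z(0)-\rho(0)|$. Here $c>0$ depends only on $m$. Choose a smooth function $g$ that equals $1$ for $|u-\rho(0)|\le a$, vanishes for $|u-\rho(0)|\ge b$, and satisfies

$$
|g|_\sigma\le\Lambda:=C_0\big((n+1)/h\big)^\sigma,\qquad C_0=C_0(m,\sigma)\ge1 .
$$

By continuity there is an interval $J=[0,t_1]$ on which $g(\rho(t))=1$, $g(x_i(t))=0$ for $i\le n$, and $g'(z(t))=0$ for every derivative point $z$. Lemma 3.1 lets us take $\varepsilon_{n+1}=\kappa_{n+1}/\Lambda$.

The later moves total at most $h/2$, so $\|\xi_n-x^*\|\ge h/2$. Moreover,

$$
\log(1/\varepsilon_{n+1})=\sigma\log(1/\varepsilon_n)+O(n+1),
$$

whence $\log(1/\varepsilon_n)=O(\sigma^n)$. This proves the last assertion, and also the first one when $\sigma\le q$.

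*The bound $q$: induction hypotheses.* We may now assume $\sigma>2$, so that $r\ge2$. At the beginning of step $n$ we hold the current zero $\rho$, a point $t_0\in[0,1]$, and positive numbers $\varepsilon$ and $\delta_1\le\dots\le\delta_{n+1}\le1$. Writing $\kappa=\kappa_n$, we require:

[i$_n$] $|z_{n-j}(t_0)-\rho(t_0)|>\delta_j+3\varepsilon$ for $1\le j\le n+1$,

[ii$_n$] $\varepsilon\le\kappa\delta_1$,

[iii$_n$] some invisible test kernel has $|\Phi(\rho)|\ge\varepsilon/\kappa$.

For $n=0$, take $\delta_1=1/(2R)$, $\varepsilon=\kappa_0\delta_1$ and $\varphi\equiv1$.

At step $n$, choose a nondegenerate compact interval $J\ni t_0$ on which the inequalities in [i$_n$] persist. Put

$$
P=\prod_{j=1}^{n+1}\delta_j^{\gamma_j},\qquad Q=\prod_{j=1}^{n+1}\delta_j^{\gamma_{j+1}}.
$$

The numbers $\gamma_j-\gamma_{j+1}$ are nonnegative and have sum at most one, so

$$
\varepsilon Q\le\delta_1Q\le P. \tag{9}
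$$

*Functions vanishing at the old derivative points.* For $t\in J$, let

$$
\ell_j(t,u)=\delta_j\,\frac{u-z_{n-j}(t)}{\rho(t)-z_{n-j}(t)} .
$$

This affine function of $u$ equals $\delta_j$ at $\rho(t)$, and its slope has modulus at most one. Fix a smooth function $\chi$ equal to $1$ on $[-\frac12,\frac12]$ and to $0$ outside $(-1,1)$. Define

$$
\psi_i=\begin{cases}\delta_i^\alpha\,\chi\big((u-\rho(t))/\delta_i\big)\prod_{j<i}\ell_j,& i\le n+1,\\[2pt] \prod_{j\le n+1}\ell_j,& i>n+1.\end{cases}
$$

Put $\psi=\psi_r$ and $\tilde\psi=\psi_{r-1}$. For $\sigma=\omega$, both are the full product. They have three properties.

(a) Both vanish at $u=z_i(t)$ for every $i<n$.

(b) For $|u-\rho(t)|\le2\varepsilon$, the quotients $\psi/P$ and $\tilde\psi/Q$ differ from $1$ by at most $10^{-3}$.

(c) Let $\ell$ be affine, with $|\ell(\rho(t))|\le\delta_1$ and $|\ell'|\le1$. The primitives of $\psi$ and of $\ell\tilde\psi$ that vanish at $\rho(t)$ have norm $|\cdot|_\sigma$ at most $\Lambda=C_0^{n+1}$, where $C_0\ge1$ depends only on $\sigma$.

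Property (a) follows from [i$_n$]. For (b), the cutoff equals $1$ in the stated range, and each $\ell_j/\delta_j$ is within $2\kappa$ of $1$. It suffices to take $R\ge1000$.

If there is no cutoff, (c) concerns a product of at most $n+2$ affine functions with bounded coefficients, and is immediate. If there is a cutoff of width $\delta$, there are exactly $r-1$ affine factors. In the variable $y=(u-\rho(t))/\delta$, each has the form $\delta(a+by)$ with $|a|,|b|\le1$. The primitive is therefore $\delta^\sigma\Psi(y)$, where $\Psi,\Psi',\dots,\Psi^{(r+1)}$ are bounded in terms of $\sigma$ alone. This proves (c).

We take $R\ge400C_0$, so that

$$
\kappa\le\kappa^2/\kappa_{n+1}\le1/(400\Lambda). \tag{10}
$$

*The first move.* Let $G_0$, $G_1$, $G_2$ be the primitives in $u$, vanishing at $\rho(t)$, of $\psi$, $\tilde\psi$ and $(u-\rho(t))\tilde\psi$. The method has chosen $\xi_n$ and $x_n$. Let $V$ be spanned by the functions $G_\nu(\cdot,x_i(\cdot))$ with $\nu\le2$ and $i\le n$.

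Choose $w$ by Lemma 3.2. Since $\xi_n-\rho$ is uniformly continuous, we can take $N$ so large that also $\|\xi_n-\rho-\varepsilon w\|\ge\varepsilon/2$. Using [iii$_n$], move the zero to

$$
\rho_1=\rho+\varepsilon w,
$$

and answer the request for $F(x_n)$. The method now chooses $z_n$.

By (b), $G_0(t,\rho_1(t))/(\varepsilon P)$ is within $10^{-3}$ of $w(t)$. Lemmas 3.2(i) and 3.1 give an invisible test kernel with $|\Phi(\rho_1)|\ge\varepsilon P/(4\Lambda)$. By (10), before answering $F'(z_n)$ we may make a second move of size at most

$$
\hat\varepsilon=\kappa^2\varepsilon P .
$$

That move depends on the position of $z_n$. Primes on $\varepsilon$ and $\delta_j$ will denote their values for step $n+1$.

*Case A: $|z_n-\rho_1|>\varepsilon/100$ somewhere on $J$.* The inequality then holds on a nondegenerate compact subinterval $J'$. For $t\in J'$, put

$$
\ell(t,u)=\frac{\varepsilon}{100}\,\frac{u-z_n(t)}{\rho_1(t)-z_n(t)},\qquad G(t,u)=\int_{\rho_1(t)}^u\ell(t,v)\tilde\psi(t,v)\,dv .
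$$

Then $G_u$ vanishes at $z_i(t)$ for all $i\le n$. Property (c) applies to $\ell$. Changing the base point of a primitive at most doubles its norm, so we may assume that $C_0$ was chosen to give $|G(t,\cdot)|_\sigma\le\Lambda$ too.

Choose $\hat w$ by Lemma 3.2(i), for $J'$ and the span of the $G(\cdot,x_i(\cdot))$, $i\le n$. Move the zero to $\rho_2=\rho_1+\hat\varepsilon\hat w$ and answer $F'(z_n)$.

Between $\rho_1(t)$ and $\rho_2(t)$, the function $\ell\tilde\psi$ equals $\varepsilon Q/100$ with relative error less than $1/4$. Thus $100\,G(t,\rho_2(t))/(\varepsilon\hat\varepsilon Q)$ is within $1/4$ of $\hat w(t)$. Lemma 3.1 gives an invisible test kernel with

$$
|\Phi(\rho_2)|\ge\frac{\varepsilon\hat\varepsilon Q}{400\Lambda}.
$$

Take the new $t_0$ in $J'$, and set

$$
\varepsilon'=\kappa^2\varepsilon\hat\varepsilon Q,\qquad\delta_1'=\varepsilon/200. \tag{11}
$$

*Case B: $z_n=\rho+\varepsilon\zeta$, with $|\zeta-w|\le1/100$ on $J$.* Move the zero to $\rho_2=\rho_1\pm\hat\varepsilon$, with the sign chosen so that $|z_n(t_0)-\rho_2(t_0)|\ge\hat\varepsilon$. Then answer $F'(z_n)$.

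Put $G=G_2-\varepsilon\zeta G_1$. Its derivative $G_u=(u-z_n(t))\tilde\psi$ vanishes at $z_i(t)$ for all $i\le n$, and $|G(t,\cdot)|_\sigma\le\Lambda$ by (c). Also, $G(\cdot,x_i(\cdot))\in V+\zeta V$ for $i\le n$.

Let $y=(\rho_2-\rho)/\varepsilon$, so that $|y-w|\le10^{-3}$. By (b), the quotient $G(t,\rho_2(t))/(\varepsilon^2Q)$ is within $0.003$ of

$$
\tfrac12y^2-\zeta y=-\tfrac12w^2+\tfrac12(y-w)^2+y(w-\zeta).
$$

It is therefore within $1/50$ of $-w^2/2$. By Lemma 3.2(ii), its distance from $V+\zeta V$ is at least $1/16-1/50>1/25$. Lemma 3.1 gives an invisible test kernel with

$$
|\Phi(\rho_2)|\ge\frac{\varepsilon^2Q}{25\Lambda}.
$$

Keep $t_0$, and set

$$
\varepsilon'=\kappa^4\varepsilon^2Q,\qquad\delta_1'=\hat\varepsilon/2. \tag{12}
$$

*Completion of the induction.* In both cases put $\delta'_{j+1}=\delta_j$. The new sequence is nondecreasing because $\delta_1'\le\varepsilon\le\delta_1$. Relation [iii$_{n+1}$] follows from (10). Relation [ii$_{n+1}$] follows from (10), together with (9) in Case B.

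The zero has moved by at most $\varepsilon+\hat\varepsilon<3\varepsilon-3\varepsilon'$, so [i$_{n+1}$] holds for the old points. At the new $t_0$, we have $|z_n-\rho_2|\ge\varepsilon/100-\hat\varepsilon$ in Case A and $|z_n-\rho_2|\ge\hat\varepsilon$ in Case B. Both bounds exceed $\delta_1'+3\varepsilon'$. This proves [i$_{n+1}$].

All the moves after the one to $\rho_1$ total less than $\varepsilon/4$. Consequently,

$$
\|\xi_n-x^*\|\ge\varepsilon/4. \tag{13}
$$

*The rate.* Put $d=\log(1/\varepsilon)$ and $b_j=\log(1/\delta_j)\ge0$, with $b_j=0$ for $j>n+1$. Up to terms $O(n+1)$, relations (11) and (12) read

$$
\begin{aligned}
\text{A:}&\quad d'=2d+\sum_j(\gamma_j+\gamma_{j+1})b_j, & b_1'&=d,\\
\text{B:}&\quad d'=2d+\sum_j\gamma_{j+1}b_j, & b_1'&=d+\sum_j\gamma_jb_j.
\end{aligned}\tag{14}
$$

In both cases $b'_{j+1}=b_j$. Define

$$
\mu_j=\sum_{i\ge j}(\gamma_i+\gamma_{i+1})q^{j-1-i},\qquad W_n=d+\sum_j\mu_jb_j .
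$$

By (3), $\mu_1=q-2\in(0,1]$. Also, $q\mu_j=\gamma_j+\gamma_{j+1}+\mu_{j+1}$.

Case A therefore gives $W_{n+1}=qW_n+O(n+1)$. Case B transfers the amount $\sum\gamma_jb_j$ from $d'$ to $b_1'$, which cannot increase $W_{n+1}$ because $\mu_1\le1$. Hence $d\le W_n=O(q^n)$, and (13) completes the proof. □

The majorant $M$ of the kernel just constructed is integrable but need not be bounded. We make no optimality claim for narrower classes, such as bounded kernels or Hammerstein kernels.

## 4. Other patterns of evaluation

In this section $\sigma=\omega$, and methods are deterministic with unlimited memory. We call $p$ the *maximal order* of a pattern if two statements hold. First, some method with that pattern has R-order at least $p$ under (c$_1$)–(c$_3$) for small $\eta$. Second, the lower bound of Theorem 3.3 holds with that $p$ for every such method.

Let $\lambda$ be small and $2\eta<\lambda$. Let $x$ be the last point at which $F$ was evaluated. Let $H$ interpolate $k_u$ at a nonempty set of derivative points $z_i$ that are distinct almost everywhere, and put $\Pi(t,u)=\prod_i(u-z_i(t))$. Suppose that all these points lie in $B(0,4\lambda)$. The available data determine the model

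$$
\widetilde F(y)=F(x)+y-x-\int_0^1\!\!\int_{x(t)}^{y(t)}H(\cdot,t,u)\,du\,dt .
$$

As in Lemma 2.1, $|k_u-H|\le M|\Pi|$. Hence $\|\widetilde F'(y)-F'(0)\|\le C\lambda$ on $\overline{B(0,4\lambda)}$, and $\|\widetilde F(x^*)\|\le C\lambda^2$. The map $y\mapsto y-\Gamma_0\widetilde F(y)$ is thus a contraction of that ball into itself, with constant $1/2$. Its fixed point $y$, which we call the *model solution*, satisfies

$$
\|y-x^*\|\le2\beta\Big\|\int_0^1\!\!\int_{x(t)}^{x^*(t)}(k_u-H)\,du\,dt\Big\|\le2\beta L\,\|x-x^*\|\max|\Pi|. \tag{15}
$$

The maximum is over all $t$ and all $u$ between $x(t)$ and $x^*(t)$.

**Theorem 4.1.** *For analytic kernels:*

(i) *if each step evaluates $F$ and $F'$ at one common point, the maximal order is $(3+\sqrt5)/2$;*

(ii) *if each step evaluates $F$ at $m\ge1$ points and then $F'$ at one point, the maximal order is*

$$
p_m=\tfrac12\Big(m+3+\sqrt{(m+3)^2-12}\Big).
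$$

For example, $p_2=4.302\ldots$, whereas Newton's method with a frozen derivative has order $m+1$ [10].

**Proof.** *Attainment.* Put $\theta=2\eta/\lambda$, and say that a point has accuracy $d$ if it is within $\lambda\theta^d$ of $x^*$. Start at $0$, which has accuracy $1$, and retain all derivatives.

Suppose that $x$ has accuracy $d$ and the $z_i$ have accuracies $b_i$. By (15), the model solution is within $\frac12\lambda\theta^e$ of $x^*$, where $e=d+\sum_i\min\{d,b_i\}$. Make the next evaluation there, after a small constant shift that keeps the accuracy $e$ and makes the nodes distinct almost everywhere.

With $b=\sum_ib_i$, one step replaces $(d,b)$ by

$$
(2d+b,\ d+b)\quad\text{in (i)},\qquad\big(2d+(2m-1)b,\ d+(m+1)b\big)\quad\text{in (ii)}. \tag{16}
$$

Indeed, in (ii) the values are taken at accuracies $d,d+b,\dots,d+(m-1)b$, and the derivative at accuracy $d+mb$. The dominant eigenvalues of the positive matrices in (16) are the stated orders.

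*Optimality.* Use the second construction in Theorem 3.3. Now $P=Q=e^{-b}$, where $b=\sum_jb_j$.

In (i), $z_n=x_n$ is known before either request is answered. Take $\rho_1=\rho\pm\varepsilon$ with $|z_n(t_0)-\rho_1(t_0)|\ge\varepsilon$, so that Case A applies. The kernel in [iii$_n$] is still invisible and permits a second move of size $\hat\varepsilon=\kappa\varepsilon$. Carry out Case A with this value, choosing $\hat w$ so that also $\|\xi_n-\rho_2\|\ge\hat\varepsilon/2$, and only then give both answers. We obtain $\|\xi_n-x^*\|\ge\hat\varepsilon/4$. By (11), $(d,b)$ follows the first map in (16), up to $O(n+1)$.

In (ii), for each of the first $m-1$ values perform only the first move and replace $\varepsilon$ by $\hat\varepsilon$. This preserves [i$_n$]–[iii$_n$] and adds $b+O(n+1)$ to $d$. Treat the last value and the derivative as before. By (14), the whole step gives, up to $O(n+1)$, either the second map in (16) or $(2d+2mb,\ d+mb)$. The former multiplies $d+(p_m-2)b$ by $p_m$. The latter gives no larger value, since $p_m-2\ge1$. Hence $d=O(p_m^n)$, and (13) applies. □

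The next theorem uses several derivatives per step, as (1) does. Its nodes are chosen by a weighted version of Brent's construction [1], which has order $2m$ for scalar equations without memory.

**Theorem 4.2.** *Let $m\ge1$. For analytic kernels, there is a method using one value of $F$ and $m$ values of $F'$ per step that has R-order at least $2m+1$ under* (c$_1$)–(c$_3$)*, provided that $\eta$ is small in terms of $m$, $\beta$ and $L$.*

**Proof.** Put $p=2m+1$. Choose $\epsilon$ and $\theta$ small in terms of $m$, and then $\lambda$ small in terms of $\epsilon,\theta,m,\beta,L$. Let $h_n=\lambda\theta^{p^n}$ and assume $2\eta\le\epsilon h_0$. Constants may now depend on $m$.

Starting from $\xi_0=0$, we maintain two properties: $\|\xi_n-x^*\|\le\epsilon h_n$, and every derivative point $z$ of a step $i<n$ satisfies $c_mh_i\le x^*-z\le2h_i$, with $c_m>0$. The point $z_{-1}$ is not used for interpolation.

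At step $n$, write $h=h_n$ and evaluate $F$ at $x=\xi_n-h$. Form $\Pi$ from the old derivative points, and put

$$
\pi_n=\max_t|\Pi(t,x(t))|,\qquad U(t,v)=\frac{\Pi(t,x(t)+hv)}{\Pi(t,x(t))}.
$$

The induction hypotheses give $|U-1|\le C\theta$ for $0\le v\le2$, and

$$
\pi_n\le\prod_{i<n}(4h_i)^m\le\theta^{(p^n-1)/2}.
$$

For each $t$, consider the moments

$$
M_\nu(c,b)=\int_0^bU(t,v)\,v^\nu\prod_{j=1}^m(v-c^j)\,dv,\qquad c=(c^1,\dots,c^m),\quad0\le\nu<m .
$$

They all vanish when $U=1$, $b=1$ and $c$ is the vector of Gauss nodes on $[0,1]$. At that point, the Gauss rule shows that $\partial M_\nu/\partial c^j$ is $(c^j)^\nu$ times a nonzero factor independent of $\nu$. The Vandermonde determinant and the implicit function theorem now give the following. For $0\le i<m$, the equations $M_\nu=0$, $\nu<m-i$, determine $c^{i+1},\dots,c^m$ locally and uniquely, as Lipschitz functions of $c^1,\dots,c^i$, of $b$, and of $U(t,\cdot)\in C[0,2]$.

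For $i=0,\dots,m-1$, let $y_i$ be the model solution after $i$ new derivatives; if $n=i=0$, take $y_0=\xi_0$. Put $b_i=(y_i-x)/h$. Keeping the $i$ nodes already used, solve the equations $M_\nu(c,b_i)=0$, $\nu<m-i$, and call the solution $c_{(i)}$. Evaluate $F'$ at $x+hc_{(i)}^{i+1}$.

With $b^*=(x^*-x)/h$, estimate (15) gives $|b_i-b^*|\le C\pi_nh^i$. All the parameters thus remain close to their values for the Gauss rule. In particular, the new points are continuous in $t$ and satisfy the second induction hypothesis. Local uniqueness gives

$$
|c_{(i+1)}-c_{(i)}|\le C|b_{i+1}-b_i|\le C\pi_nh^i .
$$

Comparing with stage $i=m-1-\nu$, we obtain

$$
|M_\nu(c_{(m-1)},b^*)|\le C\pi_nh^{m-1-\nu}.
$$

Let $\xi_{n+1}$ be the final model solution. The remainder $k_u-H$ is the full node polynomial times a divided difference $g(u)$. The Cauchy estimate in Lemma 2.1 gives $|g^{(\nu)}|/\nu!\le M(t)$. Expand $g$ at $x(t)$ to degree $m-1$ in the first bound of (15). Then

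$$
\|\xi_{n+1}-x^*\|\le C\big(\pi_n^2h^{2m}+\pi_nh^{2m+1}\big)\le C\theta^{-1}\lambda^{2m}\theta^{p^{n+1}}\le\epsilon h_{n+1}.
$$

This completes the induction. □

Thus, for analytic kernels, the number of evaluations used by (1) is enough for order five. We have not proved that $2m+1$ is maximal when $m\ge2$.

## 5. Example

Let $g(u)=u^3\ln u^2$, with $g(0)=0$. This is the nonlinearity in the two-dimensional example of [5]. Consider

$$
x(s)=\mu\cos\pi s+\int_0^1g\big(e^{-st}x(t)\big)\,dt .
$$

Since $F'(0)=I$, we have $\beta=1$ and $\eta=|\mu|$. The function $g''(u)=6u\ln u^2+10u$ is Hölder continuous with every exponent below one, but is not Lipschitz at zero. Taking $s=0$ and constant functions $x$ shows that $F''$ is not Lipschitz near $x_0=0$, so the theorem of [4] does not apply. For small $\mu$, the theorem of [5] guarantees order two for (1), with two derivatives per step.

The kernel belongs to $\mathcal K_\sigma(L)$ for every $2<\sigma<3$, with $L$ depending on $\sigma$. Here $r=2$, so (5) needs only the last two derivatives:

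$$
H_n(s,t,u)=\frac{(u-z_{n-1}(t))\,k_u(s,t,z_n(t))-(u-z_n(t))\,k_u(s,t,z_{n-1}(t))}{z_n(t)-z_{n-1}(t)} .
$$

For $\sigma=2.9$, equation (3) becomes $q^3=2q^2+1.9q+0.9$. For all sufficiently small $\mu$, Theorem 2.2 therefore gives R-order at least $2.79\ldots$, with one value and one derivative per step.

## References

[1] R.P. Brent, A class of optimal-order zero-finding methods using derivative evaluations, in: J.F. Traub (Ed.), Analytic Computational Complexity, Academic Press, New York, 1976, pp. 59–73.

[2] R.P. Brent, S. Winograd, P. Wolfe, Optimal iterative processes for root-finding, Numer. Math. 20 (1973) 327–341.

[3] R.A. Castro Marín, Proof of the Cordero–Torregrosa conjecture for methods with arbitrary rules and its refinement under paired function and Jacobian evaluations, arXiv:2611.08801, 2026.

[4] D. Chen, I.K. Argyros, The midpoint method for solving nonlinear operator equations in Banach space, Appl. Math. Lett. 5 (4) (1992) 7–9.

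[5] J.A. Ezquerro, M.A. Hernández, M.A. Salanova, Remark on the convergence of the midpoint method under mild differentiability conditions, J. Comput. Appl. Math. 98 (1998) 305–309.

[6] L.V. Kantorovich, G.P. Akilov, Functional Analysis, 2nd ed., Pergamon Press, Oxford, 1982.

[7] C.T. Kelley, J.I. Northrup, A pointwise quasi-Newton method for integral equations, SIAM J. Numer. Anal. 25 (1988) 1138–1155.

[8] R.F. King, Tangent methods for nonlinear equations, Numer. Math. 18 (1972) 298–304.

[9] A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, New York, 1983.

[10] J.F. Traub, Iterative Methods for the Solution of Equations, Prentice-Hall, Englewood Cliffs, NJ, 1964.

[11] W. Werner, Über ein Verfahren der Ordnung $1+\sqrt2$ zur Nullstellenbestimmung, Numer. Math. 32 (1979) 333–342.

[12] H. Woźniakowski, Maximal stationary iterative methods for the solution of operator equations, SIAM J. Numer. Anal. 11 (1974) 934–949.
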